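# Sharp Hölder Stability of Multipliers in Some State-Constrained Elliptic Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the Lagrange multiplier of a pointwise state constraint depends on the desired state, in the Kantorovich–Rubinstein norm. The setting is linear–quadratic distributed control of $-\Delta+a_0$, with $0\le a_0\in H^2$, on $C^{1,1}$ domains in two and three dimensions. The bounds are continuous and strictly feasible, and nothing is assumed about the contact set. On bounded sets of data the multiplier is Hölder continuous with exponent $2/3$. An example with $C^{1,1}$ bounds shows that this exponent is optimal. The estimate extends locally to a semilinear problem under a coercivity condition. The main tool is a maximum norm bound for biharmonic interpolation on arbitrary finite sets.

**Keywords.** Optimal control, state constraints, Lagrange multipliers, Hölder stability, biharmonic operator

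**Mathematics Subject Classification (2020).** 49K20, 49K40, 35J40, 90C31

## 1. Introduction

This paper concerns the following problem on a bounded domain $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, which depends on a perturbation $\delta=(\delta_1,\delta_2,\delta_3)$:

$$\text{Minimize }\ \frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\gamma2\|u-u_d\|_{L^2(\Omega)}^2-\langle\delta_1,y\rangle-\int_\Omega u\,\delta_2\tag{1}$$

over $u\in L^2(\Omega)$ and $y\in W=H^2(\Omega)\cap H^1_0(\Omega)$, subject to

$$-\Delta y+a_0y=u+\delta_3,\qquad y_a\le y\le y_b\qquad\text{on }\Omega.\tag{2}$$

A change of the desired state $y_d$ corresponds to $\delta_1\in L^2(\Omega)$. The solution is characterized by the existence of an adjoint state $\lambda\in L^2(\Omega)$ and a multiplier $\mu\in W'$ with

$$-\Delta\lambda+a_0\lambda+y-y_d+\mu=\delta_1\ \text{ in }W',\qquad\gamma(u-u_d)-\lambda=\delta_2,\tag{3}$$

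$$\langle\mu,\bar y-y\rangle\le0\quad\text{for all }\bar y\in W\text{ with }y_a\le\bar y\le y_b.\tag{4}$$

Griesse [9] proved that $(y,u,\lambda)$ is a Lipschitz function of $\delta$, and he noted the absence of a stability result for $\mu$ [9, Remark 2.5]. From (3) one can read off that $\mu$ is Lipschitz in $W'$. But $\mu$ is a measure [5], the force that the bounds exert on the state, and one would like to know how far this force is displaced. The total variation norm is unsuitable, because $\mu$ may be carried by a moving surface. Displacement is measured by the Kantorovich–Rubinstein norm

$$\|\nu\|_{KR}=\sup\{\langle\nu,\varphi\rangle:\ |\varphi|\le1,\ \operatorname{Lip}\varphi\le1\text{ on }\mathbb R^N\}.$$

Mollifying $\varphi$ and using the bound in $W'$ gives Hölder continuity with exponent $1/2$ in this norm. The picture of a contact surface moving at finite speed suggests exponent $1$.

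We show that the correct exponent is $2/3$. Under Assumption 2.1 below, and for perturbations in a bounded subset of $Z=\mathcal M(\Omega)\times H^2(\Omega)\times H^2(\Omega)$, Theorem 2.5 gives

$$\|\mu'-\mu''\|_{KR}\le C\|\delta'-\delta''\|_Z^{2/3}.$$

It also gives Lipschitz stability in the dual of $C^{1,\kappa}$ for $\kappa>1/2$. By Theorem 4.1, the exponent $2/3$ cannot be raised and the threshold $1/2$ cannot be lowered, even if the bounds are of class $C^{1,1}$ and only $y_d$ varies, in $C^1(\overline\Omega)$. For $\delta_2$ measured in $L^2(\Omega)$, as in [9], the elementary exponent $1/2$ is optimal (Remark 4.2).

We know of no earlier estimate in the Kantorovich–Rubinstein norm that improves on the exponent $1/2$ for general contact sets. Uniqueness and regularity of $\mu$ are studied by Casas and Tröltzsch [7] and by Casas, Mateos and Vexler [6]. Hinze and Meyer prove weak convergence of regularized multipliers [11] and convergence of local solutions under general perturbations [12]. Lipschitz estimates are available for mixed control–state constraints, whose multipliers are functions [1].

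Our proof leads to an estimate for biharmonic spline interpolation. Uniform bounds for kernel interpolation are known on quasi-uniform point sets [10], but here the points are arbitrary. We test the biharmonic equation with a weighted multiple of the solution, a method that goes back to Maz'ya; see [3, 15], and [2] for powers of the boundary distance as weights. In the plane, positivity with harmonic weights is the integrated form of an identity of Miranda [16]. The new ingredients are a coercivity inequality with the *square root* of a positive solution of a Schrödinger equation as weight, and a potential for that equation built from the interpolant itself.

Section 2 derives the stability theorem from an estimate for signed measures, which is proved in Section 3. Section 4 establishes sharpness, and Section 5 treats the semilinear problem of [9].

We write $\mathcal M(\Omega)$ for the finite signed Borel measures with the total variation norm. For $0<\kappa<1$, $\|\nu\|_{-1-\kappa}$ is the supremum of $\langle\nu,\varphi\rangle$ over the unit ball of $C^{1,\kappa}(\mathbb R^N)$. Matrices carry the Frobenius norm, and $\|\cdot\|_t$ is the $L^t$ norm. The positive constants $c,C$ may change from line to line.

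## 2. Linear–quadratic distributed control

*Assumption 2.1.* The domain $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, is bounded and of class $C^{1,1}$. We have $0\le a_0\in H^2(\Omega)$, $\gamma>0$ and $y_d,u_d\in L^2(\Omega)$. The bounds $y_a,y_b\in C(\overline\Omega)$ satisfy $y_a<y_b$ on $\overline\Omega$ and $y_a<0<y_b$ on $\partial\Omega$.

Cutting off $(y_a+y_b)/2$ near $\partial\Omega$ and mollifying, we obtain $\tilde y\in W$ and $\varepsilon>0$ with $y_a+\varepsilon\le\tilde y\le y_b-\varepsilon$. Hence the following result applies; see [9, Theorem 2.3, Proposition 2.4 and (16)].

**Proposition 2.2** (Griesse). *For each $\delta\in W'\times L^2(\Omega)\times L^2(\Omega)$, problem (1)–(2) has a unique solution, and there are unique $\lambda\in L^2(\Omega)$ and $\mu\in W'$ satisfying (3)–(4). The map $\delta\mapsto(y,u,\lambda)\in W\times L^2(\Omega)\times L^2(\Omega)$ is Lipschitz.*

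We need some standard properties of the multiplier.

**Lemma 2.3.** *For $M>0$ there are a constant $C$ and a compact set $\omega\subset\Omega$ with the following property. Suppose that $y_a\le y\le y_b$, that (4) holds, and that $\|y\|_W+\|\mu\|_{W'}\le M$. Then $\mu$ is a measure supported in $\omega$, and $\|\mu\|_{\mathcal M}\le C$. Any two such pairs satisfy, in the sense of measures,*

$$(y'-y'')\mu'\ge0\ge(y'-y'')\mu''.\tag{5}$$

*Proof.* For $z\in W$ with $|z|\le1$, take $\bar y=\tilde y+\varepsilon z$ in (4). This gives $\varepsilon\langle\mu,z\rangle\le\langle\mu,y-\tilde y\rangle$, which bounds the total variation. Local variations of $y$ show that $\mu^+$ is supported in $\{y=y_b\}$ and $\mu^-$ in $\{y=y_a\}$. This implies (5). Since $y$ is bounded in $C^{0,1/2}(\overline\Omega)$ and vanishes on $\partial\Omega$, both sets keep a uniform distance from $\partial\Omega$. $\square$

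The sign condition (5) is exploited through the following estimate, proved in Section 3.

**Proposition 2.4** (Signed Measures). *Let $\omega\subset\Omega$ be compact. Let $w\in H^2(\Omega)$, and let $\nu\in\mathcal M(\Omega)$ be supported in $\omega$. Suppose that*

$$w\nu\ge0\qquad\text{and}\qquad F:=\Delta^2w+\nu\in\mathcal M(\Omega).$$

*Put $\sigma=\|F\|_{\mathcal M}+\|w\|_2$. Then, for $1/2<\kappa<1$,*

$$\|\nu\|_{KR}\le C\big(\sigma+\|\nu\|_{\mathcal M}^{1/3}\sigma^{2/3}\big),\qquad\|\nu\|_{-1-\kappa}\le C_\kappa\,\sigma.$$

*The constants depend only on $\Omega$, $\omega$ and, where indicated, $\kappa$.*

**Theorem 2.5** (Stability of the Multiplier). *Let Assumption 2.1 hold, and let $M>0$ and $1/2<\kappa<1$. There are constants $C,C_\kappa$ such that the multipliers belonging to any $\delta',\delta''\in Z$ of norm at most $M$ satisfy*

$$\|\mu'-\mu''\|_{KR}\le C\|\delta'-\delta''\|_Z^{2/3},\qquad\|\mu'-\mu''\|_{-1-\kappa}\le C_\kappa\|\delta'-\delta''\|_Z.$$

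*Proof.* Put $w=y'-y''$, $\nu=(\mu'-\mu'')/\gamma$ and $\delta=\delta'-\delta''$. By Proposition 2.2 and (3), Lemma 2.3 applies. So $\nu$ has bounded mass and support in a fixed compact set, and $w\nu\ge0$. Equations (2)–(3) yield

$$\gamma(\Delta^2w+\nu)=\delta_1-w-a_0(\lambda'-\lambda'')+\gamma\Delta(a_0w)-\Delta(\delta_2+\gamma\delta_3).$$

Since $H^2(\Omega)$ is an algebra, Proposition 2.2 gives $\sigma\le C\|\delta\|_Z$. The claims follow from Proposition 2.4 and $\|\delta\|_Z\le2M$. $\square$

## 3. The estimate for signed measures

Let $D$ be the unit ball. Functions $z\in H^2_0(D)$ are extended by zero. They satisfy

$$\|\nabla z\|_{2N}+\|z\|_{C^{0,1/2}}\le C\|\Delta z\|_2.\tag{6}$$

For finite $K\subset D$ and $\varphi\in H_0^2(D)$, let $S_K\varphi$ minimize $\|\Delta v\|_2$ among all $v\in H^2_0(D)$ with $v=\varphi$ on $K$. It is biharmonic on $D\setminus K$, and $\|\Delta S_K\varphi\|_2\le\|\Delta\varphi\|_2$.

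The argument has four steps:

1. The sign condition reduces the problem to the operators $S_K$ (Lemma 3.1).
2. We prove a weighted inequality for $\Delta^2$, and a pointwise inequality that limits the size of the set where a function is small (Lemmas 3.2 and 3.3).
3. Together these bound $S_K\varphi$ independently of $K$ (Theorem 3.4).
4. A dyadic decomposition of the test function gives Proposition 2.4.

**Step 1** adapts a known fact: weighted least squares solutions are convex combinations of interpolating solutions [4].

**Lemma 3.1** (Reduction to Interpolation). *Let $w\in H^2_0(D)$, and let $\nu$ be a finite signed measure with compact support in $D$ and $w\nu\ge0$. Put $F=\Delta^2w+\nu\in H^{-2}(D)$. For all $\varphi\in H^2_0(D)$,*

$$|\langle\nu,\varphi\rangle|\le\sup\{|\langle F,S_K\varphi\rangle|:\ K\subset\operatorname{supp}\nu\text{ finite}\}.$$

*Proof.* Suppose first that $\nu$ consists of atoms $c_k\ne0$ at distinct points $x_1,\dots,x_n$. For $t\in[0,1]^n$ we seek $w^t\in H^2_0(D)$ and a measure $\nu^t$ with atoms $c_k^t$ at these points such that

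$$\Delta^2w^t+\nu^t=F,\qquad(1-t_k)c^t_k=t_k\,w^t(x_k)\quad(k=1,\dots,n).$$

The second condition implies $c_k^tw^t(x_k)\ge0$. Testing with $w^t$ therefore shows that the homogeneous problem has only the zero solution. Eliminating $w^t$ leaves a nonsingular $n\times n$ system for $c^t$, in which $t_k$ enters only the $k$th equation, and does so affinely.

By Cramer's rule, $\langle\nu^t,\varphi\rangle$ is a quotient of affine functions of $t_k$ with nonvanishing denominator. It is thus monotone in each $t_k$, and its modulus is maximal at a vertex of the cube.

At a vertex, put $K=\{x_k:t_k=1\}$. Then $w^t$ vanishes on $K$, so $\int\Delta w^t\,\Delta S_K\varphi=0$. As $\nu^t$ is carried by $K$, we get $\langle\nu^t,\varphi\rangle=\langle F,S_K\varphi\rangle$. The given pair $(w,\nu)$ corresponds to $t_k=|c_k|/(|c_k|+|w(x_k)|)$. This proves the atomic case.

In general, $\pm w\ge0$ on $\operatorname{supp}\nu^\pm$. Approximate $\nu^\pm$ weakly-$*$ by finitely supported nonnegative measures on these supports. The resulting measures $\nu_j$ satisfy $w\nu_j\ge0$. They converge to $\nu$ in $H^{-2}(D)$, because $H^2_0(D)$ embeds compactly into $C(\overline D)$. Apply the atomic case with $F+\nu_j-\nu$ in place of $F$, and pass to the limit using $\|\Delta S_K\varphi\|_2\le\|\Delta\varphi\|_2$. $\square$

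In **Step 2** we add divergences to an integrand until it becomes a positive definite quadratic form. This way of organizing integrations by parts is familiar from entropy methods [13].

**Lemma 3.2** (Weighted Coercivity). *Let $G$ be positive and of class $W^{2,4}$ near $\overline D$. Put $g=G^{1/2}$, $q=\nabla\log G$ and $V=\Delta G/G$. There are absolute constants $c,C>0$ such that every $v\in H^2_0(D)$ satisfies*

$$c\int g\big(|\nabla^2v|^2+|q|^2|\nabla v|^2\big)\le\int\Delta v\,\Delta(gv)+C\int g\big(|V||\nabla v|^2+V^2v^2\big).\tag{7}$$

*Proof.* By approximation we may take $G$ smooth and $v\in C_c^\infty(D)$. Write $f=\nabla v$, $A=\nabla^2v$, $h=\Delta v$ and $H=\nabla q$. Then $\operatorname{tr}H=V-|q|^2$, $\operatorname{div}H=\nabla V-2Hq$, and

$$g^{-1}\Delta v\,\Delta(gv)=h^2+h\,q\cdot f+\big(\tfrac12V-\tfrac14|q|^2\big)vh.$$

For a vector field $Y$ put $\mathcal DY=g^{-1}\operatorname{div}(gY)=\operatorname{div}Y+\frac12q\cdot Y$. We use five fields:

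$$\begin{aligned}
Y_1&=Af-hf,&\mathcal DY_1&=|A|^2-h^2+\tfrac12q\cdot Af-\tfrac12h\,q\cdot f,\\
Y_2&=|f|^2q,&\mathcal DY_2&=2q\cdot Af+(V-\tfrac12|q|^2)|f|^2,\\
Y_3&=v|q|^2f,&\mathcal DY_3&=2v\,q\cdot Hf+|q|^2(|f|^2+vh+\tfrac12v\,q\cdot f),\\
Y_4&=v(q\cdot f)q,&\mathcal DY_4&=(q\cdot f)^2+v\,q\cdot Hf+v\,q\cdot Aq+(V-\tfrac12|q|^2)v\,q\cdot f,\\
Y_5&=v^2(Hq-Vq),&\mathcal DY_5&=2v\,q\cdot Hf+v^2(|H|^2-\tfrac32q\cdot Hq)-2Vv\,q\cdot f-V(V-\tfrac12|q|^2)v^2.
\end{aligned}$$

Let $Y=Y_1-\frac12Y_2-\frac1{10}Y_3+\frac15Y_4+\frac15Y_5$. At a given point, rotate the coordinates so that $q=|q|e_1$, and put $\xi=|q|f$, $s=|q|^2v$ and $P=vH$. Summation gives

$$g^{-1}\Delta v\,\Delta(gv)+\mathcal DY=Q-\tfrac12V|f|^2+Vv\big(\tfrac12h-\tfrac15\xi_1+\tfrac1{10}s-\tfrac15Vv\big),\tag{8}$$

where

$$\begin{aligned}
Q={}&|A|^2+\big(\tfrac12\xi_1-\tfrac7{20}s\big)\operatorname{tr}A-\tfrac12(A\xi)_1+\tfrac15sA_{11}\\
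&+\tfrac15\big(|P|^2+2(P\xi)_1-\tfrac32sP_{11}\big)\\
&+\tfrac3{20}|\xi|^2+\tfrac15\xi_1^2-\tfrac3{20}s\xi_1.
\end{aligned}$$

We claim that $Q$ is positive definite on the space of all $(A,P,\xi,s)$ with $A,P$ symmetric and $\operatorname{tr}P=-s$. It suffices to treat $N=3$, since the case $N=2$ follows by padding with zeros. Write $\xi'=(\xi_2,\xi_3)$. Minimizing over the entries of $A$ bounds the first line of $Q$ below by

$$-\tfrac9{1600}s^2-\tfrac12\big(\tfrac12\xi_1-\tfrac7{20}s\big)^2-\tfrac1{32}|\xi'|^2.$$

In the second line use $P_{22}^2+P_{33}^2\ge\frac12(s+P_{11})^2$ and minimize over the other entries. This gives the lower bound

$$\tfrac1{10}s^2-\tfrac1{30}\big(2\xi_1-\tfrac12s\big)^2-\tfrac1{10}|\xi'|^2.$$

Adding the third line, we find

$$Q\ge\tfrac{11}{120}\big(\xi_1+\tfrac12s\big)^2+\tfrac3{1600}s^2+\tfrac3{160}|\xi'|^2.$$

Thus $Q\le0$ forces $\xi=0$ and $s=0$, in which case $Q=|A|^2+\frac15|P|^2$. The claim follows.

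In our situation $\operatorname{tr}P=Vv-s$. Apply the claim to $P-Vv\,e_1\otimes e_1$ and use Young's inequality. The right-hand side of (8) is then at least

$$c(|A|^2+|\xi|^2)-C(|V||f|^2+V^2v^2).$$

Multiply by $g$ and integrate, noting that $\int g\,\mathcal DY=0$. $\square$

The next lemma is a variant of Kato's inequality [14]. The quantity $r$ in it is a length chosen so that $|v|\le r^{3/2}$ and $|\nabla v|\le r^{1/2}$.

**Lemma 3.3.** *For $v\in H^2_0(D)$ and $\ell>0$ define, on $\mathbb R^N$,*

$$r=(\ell^3+v^2+|\nabla v|^6)^{1/3},\qquad\tau=\frac v{\ell\sqrt r},\qquad X=\arctan(\tau)\frac{\nabla v}{\sqrt r}.\tag{9}$$

*Then $X\in H^1(\mathbb R^N)^N$ and, with an absolute constant $C$,*

$$\frac1{\ell(1+\tau^2)}\le\frac32\operatorname{div}X+C\Big(\frac1r+\frac{|\nabla^2v|}{\sqrt r}\Big)\quad\text{a.e.}\tag{10}$$

*Proof.* For fixed $\ell$, the field $X$ is a smooth Lipschitz function of $(v,\nabla v)$, and it vanishes outside $D$. The chain rule gives $|\nabla r|\le1+2\sqrt r\,|\nabla^2v|$ and

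$$\operatorname{div}X=\frac{|\nabla v|^2}{\ell r(1+\tau^2)}+\arctan(\tau)\frac{\Delta v}{\sqrt r}-\Big(\frac\tau{1+\tau^2}+\arctan\tau\Big)\frac{\nabla r\cdot\nabla v}{2r^{3/2}}.$$

The last two terms are bounded in modulus by $C(1/r+|\nabla^2v|/\sqrt r)$. Moreover, $r\le\ell+|v|^{2/3}+|\nabla v|^2$ and

$$|v|^{2/3}=(\ell|\tau|)^{2/3}r^{1/3}\le\tfrac23\ell|\tau|+\tfrac13r.$$

Hence $r\le\frac32\big(|\nabla v|^2+\ell(1+|\tau|)\big)$. Division by $\ell r(1+\tau^2)$ yields (10). $\square$

**Step 3** is the core of the proof. Under the hypothesis below, the energy estimate alone gives only the bound $C\ell^{-1/2}$.

**Theorem 3.4** (Interpolation on Arbitrary Sets). *Let $N\in\{2,3\}$ and $0<\ell\le1$, and let $\varphi\in C_c^2(D)$ satisfy*

$$|\nabla^k\varphi|\le\ell^{3/2-k}\qquad(k=0,1,2).\tag{11}$$

*Then $\|S_K\varphi\|_\infty\le C$ for every finite $K\subset D$, with an absolute constant $C$.*

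*Proof.* We may assume $K\ne\emptyset$. Fix $x_0\in D$, let $6R=\operatorname{dist}(x_0,K\cup\partial D)$, and put $B_i=B(x_0,iR)$. If $R\le\ell$, then (6) gives

$$|S_K\varphi(x_0)|\le\ell^{3/2}+CR^{1/2}\ell^{-1/2}\le C.$$

Assume from now on that $R>\ell$.

*(a) Clamping near $x_0$.* Let $v$ minimize $\|\Delta v\|_2$ in $H^2_0(D)$ subject to $v=\varphi$ on $K$ and $v=0$ on $B_1$. Then

$$\int\Delta v\,\Delta z=0\quad\text{for all }z\in H^2_0(D)\text{ vanishing on }K\cup B_1.\tag{12}$$

Put $z=S_K\varphi-v$. This function vanishes on $K$, so $\int\Delta S_K\varphi\,\Delta z=0$. Choose $\chi\in C_c^\infty(B_2)$ with $\chi=1$ on $B_1$ and $|\nabla^k\chi|\le CR^{-k}$. Applying (12) to $(1-\chi)z$ gives

$$\|\Delta z\|_2^2=-\int\Delta v\,\Delta(\chi z).$$

By (6), $|z|\le CR^{1/2}\|\Delta z\|_2$ on $B_2$, and $\|\nabla z\|_{L^2(B_2)}\le CR^{(N-1)/2}\|\Delta z\|_2$. Hence $\|\Delta(\chi z)\|_2\le CR^{(N-3)/2}\|\Delta z\|_2$, and therefore

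$$|S_K\varphi(x_0)|=|z(x_0)|\le CR^{(N-2)/2}\|\Delta v\|_{L^2(B_2)}\le C\|\Delta v\|_{L^2(B_2)}.\tag{13}$$

*(b) The weight.* Define $r,\tau,X$ from $v$ by (9). On $D'=B(0,3)$ put

$$m=R^{-2}\ \text{on }B_1,\qquad m=0\ \text{on }B_3\setminus B_1,\qquad m=r^{-2}\ \text{on }D'\setminus B_3.$$

Let $G\in H^1_0(D')$ solve $-\Delta G+mG=R^{-2}\mathbf 1_{B_1}$, and define $g,q,V$ as in Lemma 3.2. Since $m$ is bounded, $G\in W^{2,4}(D')$. The maximum principle gives $0<G\le1$ in $D'$.

We also have $G\ge c$ on $B_2$. This follows by comparison with the solution of the same equation on $B_3$ with zero boundary values, which after rescaling does not depend on $R$.

Integrating the equation gives $\int mG\le R^{-2}|B_1|\le C$. By the Cauchy–Schwarz inequality,

$$\int_{D'\setminus B_3}\frac gr=\int_{D'\setminus B_3}(mG)^{1/2}\le C.\tag{14}$$

This bound is the reason for the square root in Lemma 3.2.

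For $x\in K$, the ball $B(x,3\ell)$ lies in $D'\setminus B_3$, where $\Delta G=mG$ and $0\le m\le\ell^{-2}$. Harnack's inequality and interior $W^{2,4}$ estimates [8, Theorems 8.20 and 9.11] therefore give

$$\sup_{B(x,2\ell)}g\le C\inf_{B(x,2\ell)}g,\qquad|q|\le C/\ell\ \text{ on }B(x,2\ell).\tag{15}$$

Let $K_\ell$ be the open $\ell$-neighborhood of $K$. We shall compare the two finite quantities

$$E=\int g\big(|\nabla^2v|^2+|q|^2|\nabla v|^2\big),\qquad I=\frac1\ell\int_{K_\ell}g.$$

*(c) Bounding $E$ by $I$.* Multiplying $\varphi$ by a cutoff at scale $\ell$ produces $\psi\in C^2_c(D\cap K_\ell)$ that equals $\varphi$ on $K$ and satisfies (11) up to an absolute factor. By (15) and $|V|\le\ell^{-2}$ on $K_\ell$, we have $|\Delta(g\psi)|\le C\ell^{-1/2}g$. Testing (12) with $g(v-\psi)$ gives

$$\int\Delta v\,\Delta(gv)=\int\Delta v\,\Delta(g\psi)\le CE^{1/2}I^{1/2}.$$

The last integrand in (7) vanishes on $B_3$, because $v=0$ on $B_1$ and $V=0$ on $B_3\setminus B_1$. Outside $B_3$ we have $V=r^{-2}$, so that integrand is at most $2g/r$. Thus (7) and (14) imply

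$$E\le C(1+I).\tag{16}$$

*(d) Bounding $I$ by a small multiple of $E$.* Let $0\le\eta\le1$ be smooth, with $\eta=0$ on $B_3$, $\eta=1$ outside $B_4$ and $|\nabla\eta|\le C/R$. Since $|X|\le C|\nabla v|/\sqrt r\le C$, integration by parts and (14) give

$$\int g\eta\operatorname{div}X=-\frac12\int g\eta\,q\cdot X-\int g\nabla\eta\cdot X\le CE^{1/2}+CR^{N-1}.$$

Multiplying (10) by $g\eta$ and using (14) again, we obtain

$$\int_{D'\setminus B_4}\frac g{\ell(1+\tau^2)}\le C(1+E^{1/2}).\tag{17}$$

Choose a maximal $\ell$-separated subset $\{x_k\}$ of $K$. The balls $O_k=B(x_k,2\ell)$ cover $K_\ell$, have bounded overlap, and lie in $D'\setminus B_4$. Fix $\Lambda\ge1$.

If the mean of $|\nabla^2v|^2$ over $O_k$ is at least $\Lambda^2/\ell$, then (15) gives

$$\frac1\ell\int_{O_k}g\le C\Lambda^{-2}\int_{O_k}g|\nabla^2v|^2.$$

Otherwise, let $b$ be the mean of $\nabla v$ over $O_k$. The Sobolev–Poincaré inequality and $|v(x_k)|\le\ell^{3/2}$ give

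$$|v|\le2\ell|b|+C\Lambda\ell^{3/2}\quad\text{on }O_k.$$

By the Poincaré and Chebyshev inequalities, $|\nabla v-b|\le C\Lambda\ell^{1/2}$ on at least half of $O_k$. On that subset $|b|\le C\Lambda\sqrt r$, and hence $|\tau|\le C\Lambda$. So in this case (15) gives

$$\frac1\ell\int_{O_k}g\le C\Lambda^2\int_{O_k}\frac g{\ell(1+\tau^2)}.$$

Summing over $k$ and using (17), we arrive at

$$I\le C\Lambda^{-2}E+C\Lambda^2(1+E^{1/2}).$$

Insert this into (16) and choose $\Lambda$ as a large absolute constant. It follows that $E\le C$. Since $g\ge c$ on $B_2$, estimate (13) completes the proof. $\square$

We conclude with **Step 4**.

*Proof of Proposition 2.4.* After a dilation, $\overline\Omega\subset D$. Fix $\chi\in C_c^\infty(\Omega)$ equal to $1$ near $\omega$, and put $\tilde F=\Delta^2(\chi w)+\nu$. Let $K\subset\omega$ be finite and $v=S_K\varphi$. Then

$$\langle\tilde F,v\rangle=\langle F,\chi v\rangle+\int(2\nabla\chi\cdot\nabla w+w\Delta\chi)\Delta v-\int\Delta w\,(2\nabla\chi\cdot\nabla v+v\Delta\chi).$$

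The function $v$ is biharmonic in a fixed neighborhood of $\operatorname{supp}\nabla\chi$. Moving all derivatives off $w$ and using interior estimates gives $|\langle\tilde F,v\rangle|\le C\sigma\|v\|_\infty$. Lemma 3.1, applied to $\chi w$, and Theorem 3.4 now yield

$$|\langle\nu,\varphi\rangle|\le C\sigma\quad\text{whenever }\varphi\in C_c^2(D)\text{ satisfies (11) for some }\ell\le1.\tag{18}$$

Next let $|\varphi|\le1$ and $\operatorname{Lip}\varphi\le1$. Let $\varphi_i$ be the mollification of $\varphi$ at scale $2^{-i}$ with a fixed even kernel. Put $\psi_0=\chi\varphi_0$ and $\psi_i=\chi(\varphi_i-\varphi_{i-1})$ for $i\ge1$. Then $|\nabla^k\psi_i|\le C2^{-i(1-k)}$ for $k\le2$. So (18) with $\ell=2^{-i}$ gives $|\langle\nu,\psi_i\rangle|\le C2^{i/2}\sigma$. For every $n\ge0$ it follows that

$$|\langle\nu,\varphi\rangle|\le C2^{n/2}\sigma+C2^{-n}\|\nu\|_{\mathcal M}.$$

Choose $2^n$ comparable to $\max\{1,(\|\nu\|_{\mathcal M}/\sigma)^{2/3}\}$, or let $n\to\infty$ if $\sigma=0$. This proves the first estimate.

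If $\varphi$ lies in the unit ball of $C^{1,\kappa}$, then $|\nabla^k\psi_i|\le C2^{-i(1+\kappa-k)}$. Hence $|\langle\nu,\psi_i\rangle|\le C2^{-i(\kappa-1/2)}\sigma$, which is summable for $\kappa>1/2$. $\square$

## 4. Optimality of the exponents

In the following example, a flat contact surface moves across an upper bound that carries small ripples. While the surface moves a distance $h$, a fixed fraction of the multiplier is displaced sideways by about $h^{2/3}$.

**Theorem 4.1** (Sharpness). *Let $\Omega$ be as in Assumption 2.1, and let $a_0=y_d=u_d=0$ and $\gamma=1$. There are a constant $y_a$ and a function $y_b\in C^{1,1}(\overline\Omega)$ satisfying Assumption 2.1, and perturbations $(\delta_{1,j}',0,0)$ and $(\delta''_{1,j},0,0)$, such that for all large $j$ and all $0<\kappa<1$,*

$$\|\delta'_{1,j}-\delta''_{1,j}\|_{C^1(\overline\Omega)}\le C8^{-j},\qquad\|\mu_j'-\mu_j''\|_{KR}\ge c\,4^{-j},\qquad\|\mu_j'-\mu_j''\|_{-1-\kappa}\ge c\,4^{-j(1+\kappa)}.$$

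*Both sequences of perturbations converge in $C^1(\overline\Omega)$ to the same limit. In particular, Theorem 2.5 fails for every Hölder exponent above $2/3$, and its Lipschitz estimate fails for every $\kappa<1/2$.*

*Proof.* Assume $0\in\Omega$, write $x=(x',x_N)$, and put $\ell_j=4^{-j}$ and $h_j=8^{-j}$, so that $\ell_j^3=h_j^2$. Only large $j$ are used.

Choose $\chi\in C_c^\infty(\Omega)$ with $\chi\ge0$ and $\chi=1$ on an open ball $O$ about $0$. Choose nonnegative $\zeta_0,\zeta\in C_c^\infty(\mathbb R^{N-1})$ with $0\not\equiv\zeta_0\le1$, $\zeta=2$ on $\operatorname{supp}\zeta_0$, and $\operatorname{supp}\zeta\times\{0\}\subset O$. Put

$$\vartheta_j=\zeta_0\cos(x_1/\ell_j),\qquad\rho_j=\ell_j^4\Delta_{x'}^2\vartheta_j.$$

Then $\rho_j=\vartheta_j+O(\ell_j)$ uniformly, and $\zeta+\rho_j\ge0$. Let $\Sigma_s$ denote surface measure on $\{x_N=s\}$.

*(a) Potentials.* Let $\Phi$ be the convolution of $\zeta\Sigma_0$ with the fundamental solution of $\Delta^2$, which is $|x|^2\log|x|/(8\pi)$ for $N=2$ and $-|x|/(8\pi)$ for $N=3$. Then $\Phi$ is of class $C^2$ and even in $x_N$, and $\Phi(\cdot,0)$ is smooth.

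Define $\Phi_j$ through its Fourier transform in $x'$:

$$\hat\Phi_j(\xi,x_N)=\tfrac14\ell_j^4|\xi|\,(1+|\xi||x_N|)\,e^{-|\xi||x_N|}\,\hat\vartheta_j(\xi).$$

For $a>0$, the operator $(\partial_t^2-a^2)^2$ maps $(1+a|t|)e^{-a|t|}$ to $4a^3$ times the Dirac mass at $0$. Hence $\Delta^2\Phi_j=\rho_j\Sigma_0$. The function $\Phi_j$ is of class $C^2$ and even in $x_N$, and

$$\|\nabla^k\Phi_j\|_\infty\le C\ell_j^4\int|\xi|^{1+k}|\hat\vartheta_j|\le C\ell_j^{3-k}\qquad(k=0,1,2).\tag{19}$$

We use the heights $s=h_j$ and $s=2h_j$, and define

$$\begin{aligned}
\Psi_s(x)&=\Phi(x',x_N-s),&\mu_s&=\zeta\Sigma_s&&\text{for }s=h_j,\\
\Psi_s(x)&=(\Phi+\Phi_j)(x',x_N-s),&\mu_s&=(\zeta+\rho_j)\Sigma_s&&\text{for }s=2h_j.
\end{aligned}$$

In both cases $\Delta^2\Psi_s=\mu_s\ge0$, and $\mu_s$ is supported in a fixed compact subset of $O$.

*(b) The bounds.* Take $\theta\in C_c^\infty((1,3))$ equal to $1$ near $2$, and put

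$$U(x)=\Phi(x',0)+\sum_j\theta(x_N/h_j)\,\Phi_j(x',0).$$

The summands are smooth and have disjoint supports. By (19) and $\ell_j^3=h_j^2$, the series converges in $C^1$ with uniformly bounded second derivatives. So $U\in C^{1,1}(\overline\Omega)$.

For each of our heights $s$, the functions $U$ and $\Psi_s$ agree on $\{x_N=s\}$, and both have zero $x_N$-derivative there. Hence there is a constant $\Lambda$, independent of $s$, with $|U-\Psi_s|\le\Lambda(x_N-s)^2$ on $\Omega$.

Let $\chi_0\ge0$ be smooth, zero on $\operatorname{supp}\chi$ and equal to $1$ near $\partial\Omega$. Define

$$y_b=\chi(\Lambda x_N^2-U)+\chi_0,\qquad y_s=\chi\big(\Lambda(2sx_N-s^2)-\Psi_s\big).$$

Then

$$y_b-y_s=\chi\big(\Lambda(x_N-s)^2-U+\Psi_s\big)+\chi_0\ge0,$$

with equality on $\operatorname{supp}\mu_s$. The $y_s$ are uniformly bounded, so we can choose a constant $y_a<-\sup_s\|y_s\|_\infty$.

*(c) The perturbations.* Put $u_s=\lambda_s=-\Delta y_s$ and

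$$\delta_1^s=\Delta^2y_s+y_s+\mu_s=y_s+\Lambda\Delta^2\big(\chi(2sx_N-s^2)\big)-\big(\Delta^2(\chi\Psi_s)-\chi\Delta^2\Psi_s\big).$$

Then (2)–(4) hold, so $\mu_s$ is the multiplier for the perturbation $(\delta_1^s,0,0)$.

Define $\delta^0_1$ by the same formulas with $s=0$ and $\Psi_0=\Phi$. By (19), $\|\Psi_s-\Phi\|_{C^1(\overline\Omega)}\le Cs$. This difference is biharmonic in a fixed neighborhood of $\operatorname{supp}\nabla\chi$, so each of its derivatives is $O(s)$ on that set. Therefore $\|\delta_1^s-\delta_1^0\|_{C^1(\overline\Omega)}\le Cs$.

We take $\delta'_{1,j}=\delta_1^{2h_j}$ and $\delta''_{1,j}=\delta_1^{h_j}$. Since $\cos(x_1/\ell_j)$ does not depend on $x_N$,

$$\langle\mu_{2h_j}-\mu_{h_j},\cos(x_1/\ell_j)\rangle=\int\rho_j\cos(x_1/\ell_j)\,dx'\longrightarrow\frac12\int\zeta_0\,dx'>0.$$

This test function has Lipschitz constant $\ell_j^{-1}$ and $C^{1,\kappa}$ norm at most $C\ell_j^{-1-\kappa}$. Both lower bounds follow. $\square$

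**Remark 4.2.**

1. The example can be given constant bounds. Replacing $y$ by $y+1-y_b$ and $u$ by $u+\Delta y_b$ produces the upper bound $1$, with $y_d=1-y_b$ and $u_d=\Delta y_b\in L^\infty(\Omega)$. The multipliers do not change. The lower bound is inactive and can be lowered to a constant.

2. Theorem 2.5 needs more regularity of $\delta_2$ than Proposition 2.2 does. Let $a_0=u_d=0$, $\gamma=1$ and $y_b=-y_a=1$. Take $y\in C_c^\infty(\Omega)$ with $0\le y\le1$ and $y=1$ on a ball $O$, and put $y_d=\Delta^2y+y+\mathbf 1_O$. Let $\delta_1=\delta_3=0$ and $\delta_2=\frac12\ell^2\zeta\cos(x_1/\ell)$, where $0\not\equiv\zeta\in C_c^\infty(O)$ and $0\le\zeta\le1$. For small $\ell$ the optimal state remains $y$, while the multiplier changes from $\mathbf 1_O$ to $\mathbf 1_O-\Delta\delta_2\ge0$. This change has norm at least $c\ell$ in $\|\cdot\|_{KR}$, although $\|\delta_2\|_\infty\le\ell^2$.

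## 5. A semilinear distributed control problem

Proposition 2.4 does not use convexity, so it also applies to the problem of [9, Section 3]. Let $\Omega$ and the bounds satisfy Assumption 2.1. Set $\delta=0$ in (1), and replace the state equation by

$$-d\,\Delta y+\beta y^3+\alpha y=u+f.$$

The parameter is

$$p=(y_d,u_d,f,d,\alpha,\beta,\gamma)\in\Pi=L^2(\Omega)\times H^2(\Omega)\times H^2(\Omega)\times\mathbb R^4,$$

with positive scalar entries. A critical point is a feasible pair $(y,u)$ together with $\lambda\in L^2(\Omega)$ and $\mu\in W'$ that satisfy (4) and

$$-d\,\Delta\lambda+(3\beta y^2+\alpha)\lambda+y-y_d+\mu=0,\qquad\lambda=\gamma(u-u_d).\tag{20}$$

*Assumption 5.1.* The pair $(y^*,u^*)$ is a local solution for $p^*\in\Pi$, with adjoint state $\lambda^*$. There is $\rho>0$ such that

$$\frac12\|y\|_2^2+3\beta^*\int_\Omega y^*\lambda^*y^2+\frac{\gamma^*}2\|u\|_2^2\ge\rho\big(\|y\|_{H^2}^2+\|u\|_2^2\big)$$

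whenever $y\in W$ and $u=-d^*\Delta y+(3\beta^*(y^*)^2+\alpha^*)y$.

Under this assumption, [9, Theorem 3.10] provides locally unique critical points for $p$ near $p^*$. Their components $(y_p,u_p,\lambda_p)\in W\times L^2(\Omega)\times L^2(\Omega)$ are Lipschitz functions of $p$.

**Theorem 5.2** (Stability in the Semilinear Case). *Let Assumption 5.1 hold, and let $1/2<\kappa<1$. For all $p',p''$ in a neighborhood of $p^*$ in $\Pi$, the multipliers of these critical points satisfy*

$$\|\mu_{p'}-\mu_{p''}\|_{KR}\le C\|p'-p''\|_\Pi^{2/3},\qquad\|\mu_{p'}-\mu_{p''}\|_{-1-\kappa}\le C_\kappa\|p'-p''\|_\Pi.$$

*Proof.* By (20), the multipliers are bounded in $W'$ near $p^*$, so Lemma 2.3 applies. Put $\tilde\mu_p=\mu_p/(\gamma d^2)$. The state equation and (20) give $\Delta^2y_p+\tilde\mu_p=F_p$, where

$$F_p=\frac1d\,\Delta(\beta y_p^3+\alpha y_p-f-u_d)-\frac{(3\beta y_p^2+\alpha)\lambda_p+y_p-y_d}{\gamma d^2}.$$

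Since $H^2(\Omega)$ is an algebra, $p\mapsto F_p\in L^2(\Omega)$ is Lipschitz near $p^*$. By (5), Proposition 2.4 applies to $w=y_{p'}-y_{p''}$ and $\nu=\tilde\mu_{p'}-\tilde\mu_{p''}$, with $\sigma\le C\|p'-p''\|_\Pi$. This proves both estimates for $\tilde\mu_p$. They carry over to $\mu_p$, because $\gamma d^2$ is locally Lipschitz in $p$ and the masses are bounded. $\square$

## 6. Conclusion

For the linear–quadratic problems covered by Assumption 2.1, the optimal Hölder exponent of the multiplier as a function of the desired state is $2/3$ in the Kantorovich–Rubinstein norm, in both two and three dimensions. The upper estimate requires no strict complementarity and no regularity of the contact set. It persists locally for the semilinear problem under a coercivity condition. We have not determined the best exponent when all data are $C^\infty$, nor decided the endpoint $\kappa=1/2$. Variable principal coefficients and boundary control are not covered.

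## References

- [1] Alt, W., Griesse, R., Metla, N. and Rösch, A., Lipschitz stability for elliptic optimal control problems with mixed control-state constraints. *Optimization* 59 (2010), 833–849.
- [2] Barbatis, G., Boundary decay estimates for solutions of fourth-order elliptic equations. arXiv:math/0404529.
- [3] Barton, A. and Mayboroda, S., Higher-order elliptic equations in non-smooth domains: history and recent results. arXiv:1508.04993.
- [4] Ben-Tal, A. and Teboulle, M., A geometric property of the least squares solution of linear equations. *Linear Algebra Appl.* 139 (1990), 165–170.
- [5] Casas, E., Control of an elliptic problem with pointwise state constraints. *SIAM J. Control Optim.* 24 (1986), 1309–1318.
- [6] Casas, E., Mateos, M. and Vexler, B., New regularity results and improved error estimates for optimal control problems with state constraints. *ESAIM Control Optim. Calc. Var.* 20 (2014), 803–822.
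- [7] Casas, E. and Tröltzsch, F., Recent advances in the analysis of pointwise state-constrained elliptic optimal control problems. *ESAIM Control Optim. Calc. Var.* 16 (2010), 581–600.
- [8] Gilbarg, D. and Trudinger, N. S., *Elliptic Partial Differential Equations of Second Order*. Berlin: Springer 2001.
- [9] Griesse, R., Lipschitz stability of solutions to some state-constrained elliptic optimal control problems. *Z. Anal. Anwend.* 25 (2006), 435–455.
- [10] Hangelbroek, T., Narcowich, F. J. and Ward, J. D., Kernel approximation on manifolds I: Bounding the Lebesgue constant. *SIAM J. Math. Anal.* 42 (2010), 1732–1760.
- [11] Hinze, M. and Meyer, C., Variational discretization of Lavrentiev-regularized state constrained elliptic optimal control problems. *Comput. Optim. Appl.* 46 (2010), 487–510.
- [12] Hinze, M. and Meyer, C., Stability of semilinear elliptic optimal control problems with pointwise state constraints. *Comput. Optim. Appl.* 52 (2012), 87–114.
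- [13] Jüngel, A. and Matthes, D., An algorithmic construction of entropies in higher-order nonlinear PDEs. *Nonlinearity* 19 (2006), 633–659.
- [14] Kato, T., Schrödinger operators with singular potentials. *Israel J. Math.* 13 (1972), 135–148.
- [15] Mayboroda, S. and Maz'ya, V., Boundedness of the gradient of a solution and Wiener test of order one for the biharmonic equation. *Invent. Math.* 175 (2009), 287–334.
- [16] Miranda, C., Formule di maggiorazione e teorema di esistenza per le funzioni biarmoniche di due variabili. *Giorn. Mat. Battaglini* 78 (1948/49), 97–118.
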